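\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\usepackage[numbers,sort&compress]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}

\title{Proving that gradient descent avoids strict saddle points\\ without invariant manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Schaeffer and McCalla that gradient descent with step-size $\alpha<2/L$ almost surely avoids strict saddle points, provided that $\alpha^{-1}$ is an eigenvalue of the Hessian only on a null set. Earlier proofs rest on the center-stable manifold theorem or on the fixed-point constructions behind it. We replace these by one identity: if $S=M^2-cI$, then $MSM-cS=S^2$. Applied to the Jacobian $M$ of the iteration at a saddle, it shows that the points trapped near the saddle meet each line in a certain direction at most once. The whole proof takes less than a page. It needs neither the bound on the step-size nor invertibility at the saddles, and it adapts to learning rate schedules.
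\end{abstract}

\section{Introduction}

On a non-convex objective function, gradient descent can converge to a critical point that is not a local minimum. If the Hessian there has a negative eigenvalue, the point is called a \textit{strict saddle}. Adding noise to the iteration is one way to rule out such limits \cite{pemantle,ge,jin}. A random initialization is another. For a $C^2$ function $f$ whose gradient has Lipschitz constant $L$, and for step-size $\alpha<1/L$, the initial points that lead to strict saddles form a null set \cite{lee2016,panageas,lee2019}.

Schaeffer and McCalla \cite[Theorem 3.2]{sm} extended this to $\alpha<2/L$ on any forward invariant convex domain. They assume that the set where $\alpha^{-1}$ is an eigenvalue of $\nabla^2f$ is null and contains no saddles. As in the earlier papers, the key step is an appeal to the center-stable manifold theorem \cite[Theorem III.7]{shub}. The shortest derivation we know is that of Mu\c{s}at and Boumal \cite[Theorem 2]{mb25}. They remove the bound on $\alpha$ and the condition at the saddles by citing a manifold theorem for non-invertible maps \cite[Theorem 5.1]{hps}, along with a result of Ponomarev on preimages of null sets \cite{ponomarev}.

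Most of the work in these proofs lies inside the manifold theorem. The part needed for saddle avoidance is written out, and extended to varying step-sizes, in \cite{mb26}. One splits the space into center-stable and unstable subspaces and cuts off the map away from the saddle. A first contraction argument defines the graph transform, and a second, in a space of Lipschitz functions, gives an invariant graph. A growth estimate then places the trapped trajectories on that graph. For stochastic methods with vanishing step-sizes, \cite{qiu} obtains such a graph by the Lyapunov--Perron method.

\textbf{Contributions of this work.}
We prove the theorem of \cite{sm} without splitting the space, modifying the map, constructing a graph, or solving a fixed-point problem. Let $M$ be the Jacobian of the iteration at a strict saddle. For a suitable $c>1$, we evaluate
$$q(z)=\|Mz\|^2-c\|z\|^2$$
on the difference of two trajectories. Near the saddle, each value is at least $c$ times the previous one, so $q$ cannot be positive if both trajectories stay there. Fubini's theorem then shows that the trapped set is null. As in \cite{mb25}, the bound on $\alpha$ and the condition at the saddles turn out to be unnecessary.

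Several ideas in the proof are borrowed. Jin et al.\ \cite{jin} compare two trajectories that differ along an unstable eigenvector, and conclude that the region where perturbed gradient descent stalls is thin. Their argument is quantitative and uses a Lipschitz Hessian and a small step-size. Inequality \eqref{eq:cone} below is a cone condition, a standard device in hyperbolic dynamics \cite[Section 6.2]{kh}; for versions with two-point Lyapunov functions and quadratic forms, see \cite{lewowicz,zgliczynski}. Detecting instability with an indefinite quadratic form goes back to Lyapunov and Chetaev (see \cite[Chapter 4]{khalil}). The passage from a local to a global statement follows \cite{lee2016,panageas,sm}. Our contribution is the explicit choice of $q$, which reduces the cone condition to a one-line identity, and the resulting proof. In particular, the spectral projections and componentwise error estimates of the usual cone argument are not needed either.

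\section{Overview and Examples}

Let $\Omega\subset\R^d$ be convex with non-empty interior (any other convex set is null). We do not require $\Omega$ to be open. By $f\in C^2(\Omega)$ we mean that $f$ is $C^2$ in the interior and that $f$, $\nabla f$, and $\nabla^2f$ extend continuously to $\Omega$. Gradient descent with step-size $\alpha>0$ iterates the map
$$g(x):=x-\alpha\,\nabla f(x),\qquad\text{with}\qquad Dg(x)=I-\alpha\,\nabla^2f(x).$$
We write $\sigma(\cdot)$ for the spectrum, and ``null'' means of Lebesgue measure zero.

\begin{definition}
We use the following terms.
\begin{itemize}
\item The set $\Omega$ is \textit{forward invariant} if $g(\Omega)\subset\Omega$.
\item A point $p\in\Omega$ is a \textit{strict saddle} if $\nabla f(p)=0$ and $\lambda_{\min}(\nabla^2f(p))<0$.
\item The \textit{degenerate set} is $A_\alpha:=\{x\in\Omega \mid \alpha^{-1}\in\sigma(\nabla^2f(x))\}$, i.e.\ the set where $Dg$ is singular.
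\item A \textit{rational ball} is an open ball with rational center and radius. There are countably many, and each point lies in arbitrarily small ones.
\item The \textit{trapped set} of a ball $B$ is $K_B:=\{x\in\Omega\mid g^n(x)\in B\text{ for all }n\geq0\}$.
\end{itemize}
\end{definition}

For $x,y\in\Omega$, put
$$H(x,y):=\int_0^1\nabla^2f\big(y+t(x-y)\big)\,dt,\qquad G(x,y):=I-\alpha H(x,y).$$
The fundamental theorem of calculus and the continuity of the Hessian give
\begin{equation}\label{eq:secant}
g(x)-g(y)=G(x,y)\,(x-y),\qquad G(x,y)\to Dg(p)\ \text{ as }x,y\to p.
\end{equation}
(If the segment meets the boundary, shrink it toward an interior point and pass to the limit.) This is the only use we make of smoothness and convexity.

The first example illustrates the form $q$, and the second explains the hypothesis on $A_\alpha$.

\begin{example}
Let $f(s,t)=-\frac12(t-s^2)^2$ and $\alpha=1$. Every point of the parabola $t=s^2$ is a strict saddle. At the origin $M=Dg(0)=\operatorname{diag}(1,2)$, and the choice $c=2$ gives $q(z)=2z_2^2-z_1^2$. This form is positive in the vertical direction and negative on every chord of the arc $|s|\leq\frac13$. The choice $c=1$ would give $3z_2^2$, which is positive on every chord from the origin. Thus taking $c>1$ leaves room for the trapped set to bend.
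\end{example}

\begin{example}\label{ex:collapse} (after \cite[Example 2.3]{sm} and \cite[Remark 6]{mb25})
Let $f\in C^2(\R)$ equal $-\frac12x^2$ near $0$ and $\frac12x^2$ for $|x|\geq1$, and let $\alpha=1$. The degenerate set contains $\{|x|\geq1\}$, and $g$ sends all of these points to the strict saddle $0$. So the hypothesis that $A_\alpha$ is null cannot be omitted from Theorem~\ref{thm:main}.
\end{example}

\section{Avoiding Strict Saddles}

We need two textbook facts about Lebesgue measure.
\begin{itemize}
\item[(F1)] A closed subset of $\R^d$ is null if it meets each line parallel to some fixed $v\neq0$ at most once. This is a case of Fubini's theorem.
\item[(F2)] A Lipschitz map from a subset of $\R^d$ into $\R^d$ sends null sets to null sets. (Cover the null set by cubes of small total volume. The part in each cube is mapped into a cube of comparable size.)
\end{itemize}

\begin{theorem}\label{thm:main}
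Let $\alpha>0$ and $f\in C^2(\Omega)$, with $\Omega\subset\R^d$ convex and forward invariant. If $A_\alpha$ is null, then so is the set of $x\in\Omega$ for which $g^n(x)$ converges to a strict saddle. In particular, this event has probability zero when $x$ is drawn from $\Omega$ uniformly, or from any distribution with a density.
\end{theorem}

\begin{proof}
\textit{Step 1: each strict saddle $p$ lies in a rational ball $B$ for which $K_B$ is null.}
The matrix $M:=I-\alpha\nabla^2f(p)$ is symmetric and has a unit eigenvector $v$ with eigenvalue $\mu>1$. Choose $c\in(1,\mu^2)$ that is not an eigenvalue of $M^2$, and set
$$S:=M^2-cI,\qquad q(z):=z^TSz.$$
Since $S$ is symmetric, invertible, and commutes with $M$, the matrix
$$M^TSM-cS=S^2$$
is positive definite. Hence $G^TSG-cS$ is positive definite for all $G$ close to $M$. By \eqref{eq:secant}, there is a rational ball $B\ni p$ such that
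\begin{equation}\label{eq:cone}
q\big(g(x)-g(y)\big)\geq c\,q(x-y)\qquad\text{for all }x,y\in B\cap\Omega.
\end{equation}
Since $B$ is bounded and $c>1$, any $x,y\in K_B$ satisfy
$$q(x-y)\leq c^{-n}\,q\big(g^n(x)-g^n(y)\big)\longrightarrow0.$$
Thus $q(x-y)\leq0$ for all $x,y\in K_B$, and by continuity for all $x,y\in\overline{K_B}$. But $q(tv)=(\mu^2-c)t^2>0$ for $t\neq0$. So $\overline{K_B}$ meets each line parallel to $v$ at most once, and it is null by (F1).

\medskip
\textit{Step 2: if $Z$ is null, then $g^{-1}(Z)$ is null.}
At a point $p\in\Omega\setminus A_\alpha$ the matrix $Dg(p)$ is invertible. By \eqref{eq:secant}, there are $\delta>0$ and a rational ball $B\ni p$ such that
$$\|g(x)-g(y)\|\geq\delta\|x-y\|\qquad\text{for all }x,y\in B\cap\Omega.$$
The restriction of $g$ to $B\cap\Omega$ therefore has a Lipschitz inverse, and $B\cap g^{-1}(Z)$ is null by (F2). These countably many balls cover $\Omega\setminus A_\alpha$, and $A_\alpha$ is null. Hence $g^{-1}(Z)$ is null.

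\medskip
\textit{Step 3: conclusion.}
Suppose that the trajectory of $x$ converges to a strict saddle $p$. It eventually stays in the ball that Step 1 provides for $p$, so $x$ belongs to
$$\bigcup_{B}\ \bigcup_{n\geq0}\ g^{-n}(K_B),$$
where $B$ ranges over the rational balls with $K_B$ null. By Step 2, this is a countable union of null sets.
\end{proof}

Theorem 3.2 of \cite{sm} is the special case in which, additionally, $\nabla f$ has Lipschitz constant $L$, $\alpha L\in(0,2)$, and $A_\alpha$ contains no saddles. The saddles need not be isolated and may lie on the boundary of $\Omega$. If $f$ is $C^2$ on $\overline\Omega$, the same proof also covers strict saddles in $\overline\Omega\setminus\Omega$, since \eqref{eq:secant} holds at those points too.

\subsection{Weaker Conditions: No Lipschitz Restriction}

No Lipschitz constant appears in Theorem~\ref{thm:main}. It therefore also contains the results of \cite[Section 3.1]{sm}, where $L$ is replaced by
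$$L_+:=\sup_{x\in\Omega}\ \max\{\lambda_{\max}(\nabla^2f(x)),0\}.$$
Note that $A_\alpha$ is empty when $\alpha L_+<1$. For larger step-sizes the hypothesis on $A_\alpha$ rarely fails, as the following variant of \cite[Theorem 7]{mb25} shows.

\begin{corollary}
Let $f\in C^2(\R^d)$. For all but countably many $\alpha>0$, the initial points from which gradient descent converges to a strict saddle form a null set.
\end{corollary}

\begin{proof}
The ordered eigenvalues $\lambda_1(x)\leq\dots\leq\lambda_d(x)$ of the Hessian are continuous. The level sets of each $\lambda_j$ are disjoint, so at most countably many have positive measure. Hence $A_\alpha=\bigcup_j\{\lambda_j=\alpha^{-1}\}$ is null for all but countably many $\alpha$, and Theorem~\ref{thm:main} applies.
\end{proof}

\subsection{Varying Step-sizes}

Now fix a schedule $\alpha_n>0$ and consider
$$x^{n+1}=g_n(x^n),\qquad g_n(x):=x-\alpha_n\nabla f(x).$$
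Contractive and staircase schedules below $2/L$ are treated in \cite[Section 3.2]{sm}, and vanishing step-sizes (among others) in \cite{ppw,mb26}. The two-point argument handles these situations together. For example, condition (ii) below holds whenever $\alpha_n\to0$, and also for an arbitrary sequence in $(0,2/L]$.

\begin{proposition}\label{prop:vary}
Let $f\in C^2(\Omega)$ with $\Omega$ convex. Suppose that $g_n(\Omega)\subset\Omega$ and $A_{\alpha_n}$ is null for each $n$, and that $\bar\alpha:=\limsup\alpha_n$ is finite. Assume one of the following:
\begin{itemize}
\item[(i)] $\alpha_n\to\bar\alpha>0$;
\item[(ii)] $\bar\alpha\,\lambda_{\max}(\nabla^2f(p))\leq2$ at every strict saddle $p$.
\end{itemize}
Then the set of $x^0\in\Omega$ for which $x^n$ converges to a strict saddle is null.
\end{proposition}

\begin{proof}
Fix a strict saddle $p$ and write $P:=\nabla^2f(p)$. We first find a form $q(z)=z^TSz$ that is positive at some vector, a rational ball $B\ni p$, an index $N$, and numbers $c_n>1$ such that
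\begin{equation}\label{eq:cone2}
q\big(g_n(x)-g_n(y)\big)\geq c_n\,q(x-y)\qquad\text{for all }x,y\in B\cap\Omega,\ n\geq N.
\end{equation}

In case (i), $I-\alpha_nH(x,y)\to M:=I-\bar\alpha P$ as $n\to\infty$ and $x,y\to p$. So we can take $S$ and $c_n=c$ from Step 1.

In case (ii), choose $\gamma\in(0,-\lambda_{\min}(P))$ with $-\gamma\notin\sigma(P)$. Then $S:=-P-\gamma I$ is invertible and has a positive eigenvalue. For $a\in\R$ and symmetric $X$,
$$(I-aX)S(I-aX)-(1+a\gamma)^2S=a\,R(a,X),$$
where
$$R(a,X):=-XS-SX-2\gamma S+a\,(XSX-\gamma^2S).$$
At $X=P$ the matrices commute, and
$$R(a,P)=S\big((2+a\gamma)I-aP\big)S.$$
The middle factor is $2I$ for $a=0$, and by (ii) its eigenvalues are at least $a\gamma$ for $0<a\leq\bar\alpha$. So $R$ is positive definite on the compact set $[0,\bar\alpha]\times\{P\}$, and hence on a neighborhood of it. That neighborhood contains $(\alpha_n,H(x,y))$ for all large $n$ and all $x,y$ near $p$. This gives \eqref{eq:cone2} with $c_n=(1+\alpha_n\gamma)^2$.

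Next, let $K_{B,m}$ be the set of points whose trajectory under $g_m,g_{m+1},\dots$ lies in $B\cap\Omega$ and converges to a critical point in $B\cap\Omega$. Take $m\geq N$ and $x,y\in K_{B,m}$, with limits $x^*,y^*$. The limits are fixed by $g_m$ and $c_m>1$, so \eqref{eq:cone2} gives $q(x^*-y^*)\leq0$. If $q(x-y)$ were positive, then by \eqref{eq:cone2} the value of $q$ would increase along the two trajectories, giving $q(x^*-y^*)>0$. Hence $q(x-y)\leq0$, and $K_{B,m}$ is null by (F1), exactly as in Step 1.

Finally, if $x^n\to p$, then $x^m\in K_{B,m}$ for all large $m$. Thus every initial point that leads to a strict saddle lies in $(g_{m-1}\circ\dots\circ g_0)^{-1}(K_{B,m})$ for one of the countably many pairs $(B,m)$ with $K_{B,m}$ null. These preimages are null by Step 2, applied to each $g_n$.
\end{proof}

\section{Discussion}

The center-stable manifold theorem places the trapped points on an invariant graph, and most of its proof is spent showing that this graph exists and is regular. Saddle avoidance only requires that two trapped points cannot differ by a multiple of a fixed unstable vector. For gradient descent the Jacobian is symmetric, and this uniqueness statement follows from the positive definiteness of $S^2$. With the two facts (F1) and (F2), it gives the theorem of \cite{sm} in full.

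\medskip
\textbf{Extensions and Applications}: The proof of Theorem~\ref{thm:main} applies to any $C^1$ map $g:\Omega\to\Omega$ whose Jacobian is invertible almost everywhere. It shows that almost no trajectory converges to a point where $Dg$ is symmetric and has an eigenvalue of modulus greater than one. An example is the proximal point method on $\R^d$ with $\alpha L<1$, whose Jacobian at a critical point $p$ is $(I+\alpha\nabla^2f(p))^{-1}$. This recovers a result of \cite{lee2019}.

\medskip
\textbf{Limitations}: The explicit form $q$ relies on the symmetry of $Dg(p)$, which the general results of \cite{mb25,mb26} do not require. The argument gives no smoothness for the trapped set. Like the earlier proofs, it neither shows that the iterates converge nor excludes non-strict saddles. Proposition~\ref{prop:vary} concerns schedules fixed in advance; for a line search, see \cite{mb25}.

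\end{document}
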